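# Privacy in Index Coding: Vanishing Rate Loss under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index coding, a server broadcasts coded messages to $n$ clients, each of whom has some messages and requests another. To decode, a client is normally told how her side information entered the broadcast, and this can expose the requests and side information of the other clients. Earlier schemes reduce this leakage by spending more transmissions. We show that, against polynomial-time clients and for sufficiently long messages, it can be removed at vanishing cost.

Assuming the hardness of learning with errors (LWE), we turn every binary linear index code with $T$ transmissions into a scheme of rate $T+o(1)$ in which no single client learns anything about the others beyond the public parameters. Rate $T+c-1+o(1)$ protects against any constant number $c$ of colluding clients. After a trusted setup the encoder holds no secret, so the guarantee also holds against the server. Assuming indistinguishability obfuscation, one-way functions and somewhere statistically binding hashing, we make every efficiently computable index code, linear or not, private against all coalitions of clients at rate $T+o(1)$.

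Finally, we prove that a random oracle cannot replace such assumptions against large coalitions. In the random oracle model, there are instances with $T=1$ for which privacy against all coalitions requires rate $(1-o(1))n$. Under LWE, the same instances need only rate $1+o(1)$.

## I. Introduction

One coded broadcast can serve many receivers, provided that each can cancel the parts meant for the others. Index coding [3] is the basic model of this effect. A server holds $m$ messages, and each of $n$ clients has some of them as side information and requests one more. A good code satisfies all clients with $T\ll n$ transmissions.

Karmoose, Song, Cardone and Fragouli [1], [2] observed that this saving has a side effect. The code is built around the requests and side information of all clients, so a client who is told the code learns about the others. This matters even when the messages are public. Their remedy, the $k$-limited-access scheme [1], rewrites the code so that each client needs only $k$ rows of the coding matrix. In their model this takes $\Theta(k2^{T/k})$ transmissions in the worst case. They regard a trade-off between privacy and bandwidth as inherent. They also question whether cryptography can help, since a curious client is a legitimate receiver and must be told enough to decode.

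The following *array instance* shows the difficulty. Arrange the messages in an $n\times K$ array. Client $i$ has every row except row $i$, and she requests one message from row $i$. The sum of the $n$ requested messages satisfies everybody, so $T=1$. However, a client decodes by subtracting exactly the messages that the others requested, and so she learns every request. There is no row of the coding matrix to withhold. Encrypting the transmission does not help, because she must be given the key.

Our approach lets a client cancel messages without knowing which ones she cancels. Every message passes through a public function with two indistinguishable modes. In one mode, the output is a mask determined by a short digest of the message. In the other, it is the mask plus the message. The server broadcasts the digests and the sum of all outputs, with the second mode used for the requested messages.

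A client subtracts the outputs for all the messages that she has, without learning their modes. For the messages that she lacks, she receives trapdoors that turn digests into masks. These reveal the modes in her own row, which she already knows.

For a general code, such trapdoors would reveal entire columns of the coding matrix. We avoid this by expanding the columns in an overcomplete set of vectors and limiting each client's access to the trapdoors. In [1], every additional vector costs a transmission. Here it costs only short keys and digests.

Our contributions are as follows. In the first two, $o(1)$ refers to messages of sufficiently large polynomial length.

- **Linear codes.** Under LWE, every binary linear code can be made private against any one client at rate $T+o(1)$, and against any constant number $c$ of clients at rate $T+c-1+o(1)$. If another party runs the setup, the server applies the code without learning it.
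- **All codes and all coalitions.** Under indistinguishability obfuscation and two standard primitives, every efficiently computable code can be made private against all coalitions of clients at rate $T+o(1)$.
- **A converse.** If the only cryptographic tool is a random oracle, privacy against all coalitions on the array instance with large $K$ requires rate $(1-o(1))n$. This is the cost of serving each client separately.

The first two results concern polynomial-time adversaries, whereas the privacy metrics of [1] are information-theoretic. The third shows that such a change is unavoidable for large coalitions.

Section II formulates the problem. Section III treats linear codes and Section IV treats general codes. Section V gives the converse. Section VI discusses related work and Section VII concludes. Three proofs appear in the appendices.

## II. Notation, Problem Formulation and Cryptographic Assumptions

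**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbb 1[\cdot]$ for the indicator of a condition. Logarithms are in base 2. The security parameter is $\lambda$. Outside Section V and Appendix C, all sizes are bounded by polynomials in $\lambda$. Two distributions are *indistinguishable* if every polynomial-size circuit tells them apart with advantage $\lambda^{-\omega(1)}$.

**Index Coding.** The database $\mathbf B$ consists of messages $\mathbf b_1,\dots,\mathbf b_m$ of $F$ bits each. An *instance* gives each client $i\in[n]$ a side information set $\mathcal S_i\subset[m]$ and a request $q_i\notin\mathcal S_i$.

A *linear code* with $T$ transmissions over a field $\mathbb F$ consists of a matrix $\mathbf A\in\mathbb F^{T\times m}$, with columns $\mathbf a_j$, and decoding row vectors $\mathbf d_i\in\mathbb F^T$ such that

$$\mathbf d_i\mathbf a_j=\mathbb 1[j=q_i]\qquad\text{for all } j\notin\mathcal S_i. \tag{1}$$

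Client $i$ decodes by removing her side information from $\mathbf d_i\mathbf A\mathbf B$. The code is *binary* if $\mathbb F=\mathbb F_2$, as in [1].

A *general code* of rate $T$ acts on blocks of $f$ bits. It consists of an encoder $E:\{0,1\}^{mf}\to\{0,1\}^{Tf}$ and zero-error decoders $D_i$, given as circuits of size at most $\sigma$, counting inputs and outputs. Such codes can be much shorter than linear ones [4].

**Transmission Protocol.** The *input* of the server is an instance, a code for it, and a database. As in [1], the server broadcasts a string $Y$ and sends a header $X_i$ privately to each client $i$. A *scheme* consists of a randomized algorithm for the server and a deterministic decoder, both running in polynomial time. The decoder must always recover $\mathbf b_{q_i}$ from $i$, $q_i$, $\mathcal S_i$, $X_i$, $Y$ and the messages indexed by $\mathcal S_i$.

The *public parameters* are $\lambda,n,m,F,T$, together with $f$ and $\sigma$ for general codes. They determine the lengths of $Y$ and of the headers. Since a code can be padded, $T$ may be any public upper bound. The *rate* counts everything that is sent:

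$$R=\frac{|Y|+\sum_{i}|X_i|}{F}.$$

**Problem Formulation.** The *view* of a coalition $\mathcal C\subseteq[n]$ is $(Y,(X_i)_{i\in\mathcal C})$. Two inputs are *$\mathcal C$-equivalent* if they have the same public parameters, the same database, and the same $(q_i,\mathcal S_i)$ for all $i\in\mathcal C$. The codes, and the requests and side information of all other clients, may differ.

**Definition II.1.** A scheme is *$c$-private* if, for every coalition with $0\le|\mathcal C|\le c$, any two $\mathcal C$-equivalent inputs give indistinguishable views. It is *fully private* if it is $n$-private.

The distinguisher may know both inputs, including the whole database. We ask how close to $T$ the rate of a private scheme can be.

**Definition II.2.** A scheme is *oblivious* if the server's algorithm has two phases. A *setup* reads only the instance and the code, and produces a public key and the headers. The broadcast then consists of the public key and a deterministic function of this key and the database.

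The second phase uses no secret. Hence, if a trusted party runs the setup, a $c$-private oblivious scheme stays private when the server joins the coalition. If the server is trusted, as in [1], it runs the setup itself.

**Cryptographic Assumptions.** Section III uses only LWE with polynomial modulus [5]. This assumption states that, for polynomially bounded $Q$ and $f$, the pair $(\mathbf H,\mathbf s\mathbf H+\mathbf e)$ is indistinguishable from uniform. Here $\mathbf H\in\mathbb Z_Q^{\lambda\times f}$ and $\mathbf s\in\mathbb Z_Q^{\lambda}$ are uniform. The entries of $\mathbf e$ are independent discrete Gaussians of parameter $2\sqrt\lambda$, truncated to $[-\lambda,\lambda]$.

Section IV uses three primitives, all computable in polynomial time.

1. An *indistinguishability obfuscator* maps a circuit to one that computes the same function. Two circuits with the same size and the same function have indistinguishable obfuscations. A construction from well-studied assumptions is given in [6].
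2. A *puncturable pseudorandom function* $G_\kappa$ has, for every input $u$, a punctured key that computes $G_\kappa(v)$ for all $v\ne u$. Given this key, $G_\kappa(u)$ is indistinguishable from uniform. Such functions follow from one-way functions; see [8].
3. A *somewhere statistically binding (SSB) hash* compresses a list of $M$ strings of length $w$. Anyone who has the list can compute an opening of any position that a verifier accepts. The key, hash value, openings and verifier have size $\operatorname{poly}(\lambda,w,\log M)$. A key is generated for an index $u\in[M]$, and keys for different indices are indistinguishable. Except with negligible probability over the key, no hash value can be opened to two different strings at position $u$. Such hashing follows from fully homomorphic encryption [7].

## III. Construction of Oblivious Schemes for Linear Codes

Our result for linear codes is the following.

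**Theorem III.1.** *Assume LWE. Let $c\ge1$ be a constant and let $F\ge n$. For binary linear codes with $T$ transmissions, there is a $c$-private oblivious scheme of rate*

$$R\le T+c-1+O\!\left(nmL\lambda F^{-1/3}\log(\lambda F)\right), \tag{2}$$

*where $L=T(T+1)/2$ if $c=1$, and $L\le(2n(T+c))^{c+1}$ in general. If $T=1$, the scheme for $c=1$ is fully private.*

The last term of (2) is $o(1)$ when $F\ge(nmL\lambda)^4$. Thus, against the single curious client considered in [1], computational privacy has no asymptotic cost. We prove the theorem in the rest of this section.

### A. Masking Functions

We use the following form of rate-one trapdoor hashing [9]. Appendix A gives a self-contained proof.

**Lemma III.2.** *Assume LWE, and let $|\mathbb F|=2^r$ with $r=O(F^{1/3})$. After padding each message by $O(F^{1/3})$ bits, regard it as a row vector over $\mathbb F$. There are polynomial-time algorithms $\mathsf{Gen}$, $\mathsf{Eval}$ and $\mathsf{Mask}$, the last two deterministic, with the following properties. For $z\in\mathbb F$, let $(e,\tau)\leftarrow\mathsf{Gen}(z)$ be a key and a trapdoor, and let $(\mathbf w,h)=\mathsf{Eval}(e,\mathbf b)$.*

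1. *For every message $\mathbf b$, we always have $\mathbf w=z\mathbf b+\mathsf{Mask}(\tau,h)$.*
2. *For every $z$, the key $e$ alone is indistinguishable from a uniformly random key.*
3. *The key $e$, the trapdoor $\tau$ and the digest $h$ each have $O(\lambda F^{2/3}\log(\lambda F))$ bits.*

### B. The Scheme

We start with a linear code that has $N$ transmissions over such a field $\mathbb F$, and with an integer $\rho\ge1$. Let $\mathbf v_1,\dots,\mathbf v_L$ be the nonzero column vectors in $\mathbb F^N$ of Hamming weight at most $\rho+1$. We assume that $L$ is polynomially bounded. Steps 1–3 form the setup.

**Step-1:** Choose a uniformly random invertible matrix $\mathbf P\in\mathbb F^{N\times N}$, and put $\tilde{\mathbf d}_i=\mathbf d_i\mathbf P^{-1}$.

**Step-2:** Independently for each $j\in[m]$, choose $(z_{1j},\dots,z_{Lj})$ uniformly among the solutions of

$$\sum_{\ell=1}^L z_{\ell j}\mathbf v_\ell=\mathbf P\mathbf a_j. \tag{3}$$

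**Step-3:** Independently generate $(e_{\ell j},\tau_{\ell j})\leftarrow\mathsf{Gen}(z_{\ell j})$. The public key consists of all the $e_{\ell j}$. The header $X_i$, padded to a fixed length, contains $\tilde{\mathbf d}_i$ and the trapdoors

$$\{\tau_{\ell j}:\ j\notin\mathcal S_i,\ \tilde{\mathbf d}_i\mathbf v_\ell\ne0\}.$$

**Step-4:** Compute $(\mathbf w_{\ell j},h_{\ell j})=\mathsf{Eval}(e_{\ell j},\mathbf b_j)$. Broadcast the public key, all digests, and the $N$-row matrix

$$\mathbf W=\sum_{\ell,j}\mathbf v_\ell\,\mathbf w_{\ell j}.$$

To decode, client $i$ computes $\mathbf w_{\ell j}$ for all $j\in\mathcal S_i$ and forms

$$\tilde{\mathbf d}_i\mathbf W-\sum_{\ell:\,\tilde{\mathbf d}_i\mathbf v_\ell\ne0}(\tilde{\mathbf d}_i\mathbf v_\ell)\Big(\sum_{j\in\mathcal S_i}\mathbf w_{\ell j}+\sum_{j\notin\mathcal S_i}\mathsf{Mask}(\tau_{\ell j},h_{\ell j})\Big).$$

By Lemma III.2, (3) and (1), this equals

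$$\sum_{j\notin\mathcal S_i}\sum_\ell(\tilde{\mathbf d}_i\mathbf v_\ell)z_{\ell j}\mathbf b_j=\sum_{j\notin\mathcal S_i}(\mathbf d_i\mathbf a_j)\mathbf b_j=\mathbf b_{q_i}.$$

Besides $\mathbf W$, the server sends $mL$ keys, $mL$ digests, at most $nmL$ trapdoors, and $n$ decoding vectors. Since $N\le L$, we obtain

$$R\le N+O\!\left(nmL\lambda F^{-1/3}\log(\lambda F)\right). \tag{4}$$

**Example:** Let $N=2$, $\rho=1$ and $\mathbb F=\mathbb F_2$. The vectors $\mathbf v_\ell$ are $(1,0)^{\mathsf T}$, $(0,1)^{\mathsf T}$ and $(1,1)^{\mathsf T}$. A client with $\tilde{\mathbf d}_i=(1,0)$ receives $\tau_{1j}$ and $\tau_{3j}$ for each message $j$ that she lacks. She may thus learn $z_{1j}$ and $z_{3j}$. These are random bits whose sum is $\mathbb 1[j=q_i]$, which she knows. The other entry of $\mathbf P\mathbf a_j$ is $z_{2j}+z_{3j}$, and it stays hidden because she does not have $\tau_{2j}$.

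### C. Achieved Privacy Level

A coalition whose decoding vectors have small rank learns at most the linear dependencies among these vectors.

**Proposition III.3.** *Assume LWE, and consider two $\mathcal C$-equivalent inputs. Suppose that the vectors $(\mathbf d_i)_{i\in\mathcal C}$ have rank at most $\rho$ and satisfy the same linear dependencies in both inputs. Then the two views of $\mathcal C$ are indistinguishable.*

**Proof:** The view is efficiently computable from the database, the public key and the headers of $\mathcal C$. It therefore suffices to consider the last two.

Fix $\mathbf P$. For each message $j$, define

$$\mathcal C_j=\{i\in\mathcal C:j\notin\mathcal S_i\},\qquad V_j=\{\mathbf v\in\mathbb F^N:\tilde{\mathbf d}_i\mathbf v=0\ \text{ for all } i\in\mathcal C_j\},$$

and let $\mathcal L_j=\{\ell:\mathbf v_\ell\notin V_j\}$. The coalition holds $\tau_{\ell j}$ exactly when $\ell\in\mathcal L_j$.

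Replace the keys $e_{\ell j}$ with $\ell\notin\mathcal L_j$ by uniformly random keys, one at a time. For every value of $\mathbf P$ and of the scalars, Lemma III.2 shows that the change is indistinguishable. After the change, the only scalars that affect the view are the $z_{\ell j}$ with $\ell\in\mathcal L_j$. We now find their distribution given $\mathbf P$.

The subspace $V_j$ has codimension at most $\rho$. In a reduced echelon basis of $V_j$, each vector has one pivot entry and at most $\rho$ other nonzero entries. Hence the vectors $\mathbf v_\ell$ with $\ell\notin\mathcal L_j$ span $V_j$.

It follows that $(z_{\ell j})_{\ell\in\mathcal L_j}$ extends to a solution of (3) if and only if $\mathbf P\mathbf a_j-\sum_{\ell\in\mathcal L_j}z_{\ell j}\mathbf v_\ell\in V_j$. By (1), this condition reads

$$\sum_{\ell\in\mathcal L_j}z_{\ell j}\,\tilde{\mathbf d}_i\mathbf v_\ell=\mathbb 1[j=q_i]\qquad\text{for all } i\in\mathcal C_j. \tag{5}$$

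Every solution of (5) has the same number of extensions. So these scalars are uniform among the solutions of (5), independently for different $j$.

Equation (5) involves only $(q_i,\mathcal S_i,\tilde{\mathbf d}_i)_{i\in\mathcal C}$. The modified view can therefore be sampled from these data and the database. Finally, two tuples of vectors with the same linear dependencies differ by an invertible linear map. Since $\mathbf P$ is uniform, $(\tilde{\mathbf d}_i)_{i\in\mathcal C}$ has the same distribution for both inputs. ∎

### D. Proof of Theorem III.1

**Case I: $c=1$.** Run the scheme with $\mathbb F=\mathbb F_2$, $N=T$ and $\rho=1$, so that $L=T(T+1)/2$. By (1), each $\mathbf d_i$ is nonzero, so a single client has no nontrivial dependency. Proposition III.3 gives 1-privacy.

If $T=1$, then $\mathbf d_i=1$ for all clients in every input. The proposition then applies to every coalition.

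**Case II: $c\ge2$.** We use $c-1$ dummy transmissions to remove all dependencies among $c$ clients. Let $\mathbb F$ have characteristic two and $n<|\mathbb F|\le2n$, and choose distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$.

Choose a column vector $\mathbf u\in\mathbb F^T$ with $\mathbf d_i\mathbf u\ne0$ for all $i$. This can be done one entry at a time, because client $i$ forbids only one value, at the last nonzero position of $\mathbf d_i$. Append $c-1$ zero rows to $\mathbf A$, and put

$$\mathbf d_i'=\big(\mathbf d_i,\ (\mathbf d_i\mathbf u)\alpha_i,\ \dots,\ (\mathbf d_i\mathbf u)\alpha_i^{c-1}\big).$$

Condition (1) still holds. Suppose that $\sum_{i\in\mathcal C}\mu_i\mathbf d_i'=0$ with $|\mathcal C|\le c$. Then $\sum_{i\in\mathcal C}\mu_i(\mathbf d_i\mathbf u)\alpha_i^p=0$ for $0\le p<c$. This is a Vandermonde system, so all $\mu_i$ vanish.

Run the scheme with $N=T+c-1$ and $\rho=c$. Proposition III.3 gives $c$-privacy, and $L\le(N|\mathbb F|)^{c+1}$. In both cases, (2) follows from (4). ∎

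A public-key assumption is needed for a result of this kind. With one client who has no side information and runs the setup herself, the scheme is a single-server private information retrieval protocol. Such a protocol implies oblivious transfer [12].

## IV. Constructions for General Codes and Coalitions

Stronger tools remove the restrictions on both the code and the coalition. The scheme in this section is not oblivious, so the server is trusted.

**Theorem IV.1.** *Assume indistinguishability obfuscation, one-way functions and SSB hashing. For general codes of rate $T$, block length $f$ and circuit size $\sigma$, and for $F$ a multiple of $f$, there is a fully private scheme of rate*

$$R\le T+\frac{n\cdot\operatorname{poly}(\lambda,\sigma,\log F)}{F}.$$

Obfuscating the decoder is not enough. A client could alter her side information and see which messages affect the output. We therefore make the decoder check its input against a hash of the true data, following a technique of Hubáček and Wichs [7].

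Let $M=F/f$, and let $\mathbf B_v$ contain the $v$-th block of every message.

**Step-1:** Choose a puncturable function $G_\kappa:[M]\to\{0,1\}^{Tf}$. Broadcast $\mathbf y_v=E(\mathbf B_v)\oplus G_\kappa(v)$ for all $v\in[M]$.

**Step-2:** Let the *record* $\mathbf r_{i,v}$ consist of $\mathbf y_v$ and of $\mathbf B_v$ with the messages outside $\mathcal S_i$ replaced by zeros. Generate an SSB key for index 1. Let $\eta_i$ be the hash of $(\mathbf r_{i,1},\dots,\mathbf r_{i,M})$.

**Step-3:** Define a circuit $\Pi_i$ whose input is a position $v$, a record $(\mathbf y,\mathbf s)$ and an opening. The circuit rejects unless this is an accepted opening of $\eta_i$ to $(\mathbf y,\mathbf s)$ at position $v$. Otherwise it outputs $D_i(\mathbf y\oplus G_\kappa(v),\mathbf s)$.

**Step-4:** Pad $\Pi_i$ to a fixed size $\operatorname{poly}(\lambda,\sigma,\log F)$ that is large enough for the circuits in Appendix B. The header $X_i$ consists of the SSB key and an obfuscation of $\Pi_i$.

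**Proof of Theorem IV.1:** Client $i$ knows all her records, so she can compute their openings. Running the obfuscated circuit on each record gives $\mathbf b_{q_i}$. The broadcast has $TF$ bits, and each header has $\operatorname{poly}(\lambda,\sigma,\log F)$ bits. Privacy is proved in Appendix B. ∎

Conversely, any scheme becomes an ordinary index code of the same rate if we fix its randomness and broadcast the headers. Under the assumptions of the theorem, the best worst-case rate for any fixed finite family of instances is therefore the same with and without privacy.

## V. Limits of Symmetric-Key Schemes

We now ask whether hash functions and ciphers would suffice. The standard model for using them as black boxes is the *random oracle model* [13]. All parties can query a uniformly random function $O$ from strings to bits. An adversary has unlimited computation but a limited number of queries.

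Consider the array instance of Section I. The messages are $\mathbf b_{i,k}$ for $i\in[n]$ and $k\in[K]$. For a request vector $\mathbf q\in[K]^n$, client $i$ requests $\mathbf b_{i,q_i}$ and has all messages outside row $i$.

**Theorem V.1.** *Let $n,s,t\ge1$ be integers and let $K=4ns$. There is a bound $t^*=\operatorname{poly}(n,s,t,F)$ for which the following holds. Consider a scheme for the array instances in the random oracle model, in which each decoder makes at most $t$ queries. Suppose that no coalition $\mathcal C$, given the database and $t^*$ queries, distinguishes two $\mathcal C$-equivalent inputs with advantage above $1/(4n)$. Then*

$$R\ge\frac{ns}{n+s}\left(1-\frac{\log(256n^2s)}{F}\right). \tag{6}$$

*This holds even if the server has unlimited computation and unlimited queries.*

The proof is in Appendix C. Its idea is that the first $i-1$ clients must not be able to predict $q_i$. Their view cannot help much with most messages of row $i$, since the total communication is short. Hence it cannot help much with the requested one either, and serving client $i$ takes almost $F$ further bits.

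For $s=n^2$ and $F/\log n\to\infty$, the bound is $(1-o(1))n$ as $n$ grows. Rate $n$ is achieved by placing each requested message in a header, so essentially the whole coding gain is lost. The bound applies in particular to schemes that use no oracle and offer information-theoretic privacy. In contrast, Theorem III.1 gives full privacy on these instances at rate $1+o(1)$ under LWE.

## VI. Related Work

Privacy of requests and side information in index coding was introduced in [2], where coding matrices are designed to leave a curious client uncertain. The closest work to ours is [1], which also starts from a given code and uses private headers. Its schemes are locally decodable index codes, whose rates are studied in [15], [16]. They reduce what a client learns, but still reveal the combination of messages that she decodes. Our schemes hide that combination as well.

Secure index coding [17] and private index coding in the sense of [18] protect the contents of the messages. Demand-private coded caching protects requests, including against colluding users [19]. There, the server designs the caches and can store long keys in them. In our setting, the side information is arbitrary and must itself be hidden.

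Private information retrieval with side information [20] protects a client from the server. Computational protocols retrieve one long message at rate tending to one [21], [9]. Running such a protocol for each client gives rate $n$. Given its trusted setup, Theorem III.1 retains the coding gain across clients.

Several of our tools are known. Lemma III.2 is a trapdoor hash function [9], closely related to lossy trapdoor functions [10]. The shift that removes its rounding errors comes from [11]. Our distribution of trapdoors resembles pseudorandom secret sharing [22], and for $\rho=1$ its spanning condition is that of minimal codewords [23]. Appendix B adapts the block-by-block argument of [7]. Appendix C uses the method of learning heavy queries [13], [14]. What we add are the transformations of arbitrary index codes, their privacy analysis, and the converse.

## VII. Conclusion

Against efficient adversaries and under cryptographic assumptions, privacy in index coding need not cost bandwidth. LWE suffices for binary linear codes and one curious client. Obfuscation, together with two standard primitives, suffices for all efficiently computable codes and all coalitions. With a random oracle alone, privacy against all coalitions can cost the entire coding gain.

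Our schemes need long messages, and we have not optimized their overhead. We also leave two questions open. Does LWE alone give full privacy at rate $T+o(1)$ when $T>1$? Does the random oracle lower bound persist when the server is trusted and only one client is curious?

## Appendix A: Proof of Lemma III.2

Let $f=r\lceil F^{1/3}/r\rceil$ and $Q=8\lambda f^2$. Pad each message to a multiple of $f$ bits. For $y\in\{0,\dots,Q-1\}$, put $\operatorname{top}(y)=\lfloor2y/Q\rfloor$. We apply this map entrywise to vectors over $\mathbb Z_Q$. Adding $Q/2$ flips its value.

Call $y\in\mathbb Z_Q$ *safe* if $\operatorname{top}$ is constant on $y+[-\lambda f,\lambda f]$. At most $4\lambda f$ residues are unsafe.

**Generation.** Let $\boldsymbol\Gamma\in\{0,1\}^{f\times f}$ represent multiplication by $z$ on a block, viewed as a linear map over $\mathbb F_2$. Choose $\mathbf H\in\mathbb Z_Q^{\lambda\times f}$ and $\mathbf S\in\mathbb Z_Q^{f\times\lambda}$ uniformly, and an $f\times f$ matrix $\mathbf E$ of LWE errors. Put

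$$\mathbf M=\mathbf S\mathbf H+\mathbf E+\tfrac Q2\boldsymbol\Gamma,\qquad e=(\mathbf H,\mathbf M),\qquad\tau=\mathbf S.$$

**Evaluation.** For each block $\mathbf x\in\{0,1\}^f$, let $u\in\mathbb Z_Q$ be the least shift for which all entries of $\mathbf M\mathbf x+u\mathbf 1$ are safe. It exists because at most $4\lambda f^2<Q$ shifts fail. The output block is $\operatorname{top}(\mathbf M\mathbf x+u\mathbf 1)$, and its digest is $(\mathbf H\mathbf x,u)$. Its mask is $\operatorname{top}(\mathbf S\mathbf H\mathbf x+u\mathbf 1)$, which is computable from the trapdoor and the digest.

The entries of $\mathbf E\mathbf x$ have absolute value at most $\lambda f$. Safety therefore gives

$$\operatorname{top}(\mathbf M\mathbf x+u\mathbf 1)=\operatorname{top}\!\left(\mathbf S\mathbf H\mathbf x+u\mathbf 1+\tfrac Q2\boldsymbol\Gamma\mathbf x\right)=\operatorname{top}(\mathbf S\mathbf H\mathbf x+u\mathbf 1)\oplus(\boldsymbol\Gamma\mathbf x\bmod2).$$

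This proves the first property. Applying LWE to each row of $\mathbf M$ in turn proves the second. The key, trapdoor and digest consist of $f^2+\lambda f$, $\lambda f$ and $(\lambda+1)\lceil F/f\rceil$ elements of $\mathbb Z_Q$, respectively. Since $f=\Theta(F^{1/3})$, the third follows. ∎

## Appendix B: Proof of Privacy in Theorem IV.1

Fix a coalition $\mathcal C$ and two $\mathcal C$-equivalent inputs. For $0\le u\le M$, let $\mathcal H_u$ be the view when the second code is used for blocks $v\le u$ and the first code for blocks $v>u$. This rule applies both to the broadcast and inside the circuits of the coalition. All circuits are padded to the same size.

The circuits in $\mathcal H_0$ and $\mathcal H_M$ compute the same functions as those in the two real views. By the security of the obfuscator, it suffices to show that $\mathcal H_{u-1}$ and $\mathcal H_u$ are indistinguishable for every $u\in[M]$. Starting from either distribution, make three changes.

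1. Generate the SSB key for index $u$. This is indistinguishable because the key hides its index.

2. For each $i\in\mathcal C$ in turn, replace her circuit by one that contains only the key punctured at $u$. The new circuit checks the opening as before, and acts as before when $v\ne u$. When $v=u$ and the check passes, it outputs the $u$-th block of $\mathbf b_{q_i}$, which is hardwired.

   Except with negligible probability, the true record $\mathbf r_{i,u}$ is the only one that passes at position $u$. On this record the old circuit outputs the same block, because the code is correct. The two circuits thus compute the same function, and their obfuscations are indistinguishable.

3. Replace $G_\kappa(u)$ by a uniform string. The whole view, including the hash values, can be generated from this string and the punctured key. The change is therefore indistinguishable.

Now $\mathbf y_u$ is uniform, and nothing in the view depends on which code was used for block $u$. Hence $\mathcal H_{u-1}$ and $\mathcal H_u$ lead to the same distribution. There are polynomially many changes in total, which completes the proof. ∎

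## Appendix C: Proof of Theorem V.1

Let $C=RF$ be the total number of bits sent. We may assume $C\le nF$, since otherwise (6) holds. Set

$$\Delta=\frac{C+\log(16n)}{s}+\log K,\qquad\theta=2^{\Delta-F},\qquad\gamma=\frac1{ts^2},\qquad J=\lceil(n+1)F+\log(8nK)\rceil.$$

Let the database be uniform. Let $\mathbb P_{\mathbf q}$ be the distribution of $(\mathbf B,O,Y,X_1,\dots,X_n)$ for the request vector $\mathbf q$. Let $\mathbb U$ be the distribution in which all these components are uniform and independent. The pair $(\mathbf B,O)$ has the same law in both cases, and the remaining components have $C$ bits. Thus every event $\mathcal E$ satisfies

$$\mathbb P_{\mathbf q}(\mathcal E)\le2^C\,\mathbb U(\mathcal E). \tag{7}$$

We construct a test that often passes under some $\mathbb P_{\mathbf q}$, but passes with probability at most $\theta^n$ under $\mathbb U$.

**The test.** The test for $\mathbf q$ is deterministic and has $n$ stages. During stage $i$, its *state* $\omega$ consists of $\mathbf B$, $Y$, $X_1,\dots,X_{i-1}$ and all oracle queries and answers so far. Under $\mathbb U$, given $\omega$, the other headers and oracle entries remain uniform and independent.

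For each $k\in[K]$, consider a *trial*: client $i$ runs her decoder for request $k$ with a fresh uniform header. The trials share $\mathbf B$, $Y$ and $O$, but have independent headers. Let $\mathcal D_k$ be the event that trial $k$ outputs $\mathbf b_{i,k}$, and put $p_k(\omega)=\mathbb U(\mathcal D_k\mid\omega)$.

Call $k$ *likely* if $p_k(\omega)>\theta$. An unqueried point is *heavy for $k$* if $k$ is likely and trial $k$ queries the point with probability at least $\gamma$ under $\mathbb U(\cdot\mid\mathcal D_k,\omega)$. These quantities can be computed from $\omega$ without further queries. Stage $i$ proceeds as follows.

1. While some point is heavy for some $k$, take the first such pair. If $k$ has already been charged $2Jt/\gamma$ times in this stage, *abort* and fail. Otherwise query the point, update the state, and charge the query to $k$.
2. Fail if $q_i$ is likely.
3. Run the decoder of client $i$ for request $q_i$ with the header $X_i$. Fail if its output is not $\mathbf b_{i,q_i}$.

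The test makes at most $t^*=n(t+2KJt^2s^2)$ queries. Under $\mathbb U$, whenever Step 3 is reached, it succeeds with conditional probability at most $\theta$. Therefore

$$\mathbb U(\text{the test passes})\le\theta^n. \tag{8}$$

**Aborts are rare.** Fix a stage and an index $k$, and work under $\mathbb U(\cdot\mid\mathcal D_k)$. Given the current state, each query charged to $k$ is also made by trial $k$ with probability at least $\gamma$. The charged queries are distinct, and the trial makes at most $t$ queries. So, from any state, the expected number of further charges to $k$ is at most $t/\gamma$.

By Markov's inequality, $2t/\gamma$ further charges occur with probability at most $1/2$. Applying this $J$ times shows that $k$ is charged $2Jt/\gamma$ times with probability at most $2^{-J}$.

When $k$ causes an abort, it is likely. Hence

$$\theta\cdot\mathbb U(k\text{ causes an abort})\le\mathbb U(\mathcal D_k\text{ and }k\text{ causes an abort})\le2^{-J}.$$

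Since $\theta\ge2^{-F}$, a union bound and (7) give, for every request vector $\mathbf q'$,

$$\mathbb P_{\mathbf q'}(\text{stage }i\text{ aborts})\le K2^{C+F-J}\le\frac1{8n}. \tag{9}$$

**Few indices are likely.** Fix $\mathcal K\subseteq[K]$ with $|\mathcal K|=s$. Suppose that Step 1 of stage $i$ ends without aborting, in a state $\omega$ where every $k\in\mathcal K$ is likely. We claim that

$$\mathbb U\Big(\bigcap_{k\in\mathcal K}\mathcal D_k\ \Big|\ \omega\Big)\ge\frac12\prod_{k\in\mathcal K}p_k(\omega)\ge\frac{\theta^s}{2}. \tag{10}$$

A *run* of a trial specifies its header and the answers to its queries outside $\omega$. If runs of different trials have pairwise disjoint sets of such queries, their joint probability given $\omega$ is the product of their probabilities.

For each $k\in\mathcal K$, independently draw a run of trial $k$ from $\mathbb U(\cdot\mid\mathcal D_k,\omega)$. No point is heavy, so two given runs share a query outside $\omega$ with probability at most $t\gamma$. All runs are therefore disjoint with probability at least $1-\binom s2t\gamma\ge1/2$. Summing over the disjoint tuples of successful runs proves (10).

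Under $\mathbb U$, row $i$ of the database is independent of everything that the trials read. Thus $\mathbb U(\bigcap_{k\in\mathcal K}\mathcal D_k)\le2^{-sF}$. By (10), the states considered above have total probability at most $2\cdot2^{-sF}\theta^{-s}=2^{1-s\Delta}$. A union bound over $\mathcal K$ and (7) give, for every $\mathbf q'$,

$$\mathbb P_{\mathbf q'}(\text{stage }i\text{ reaches Step 2 with at least }s\text{ likely indices})\le2^CK^s2^{1-s\Delta}=\frac1{8n}. \tag{11}$$

**Using privacy.** Fix $q_1,\dots,q_{i-1}$. Let $\mathcal F_{i,k}$ be the event that stage $i$ aborts, or reaches Step 2 with $k$ likely. The coalition $[i-1]$ can decide this event from its view and the database with at most $t^*$ queries.

Put $\mathbf q'=(q_1,\dots,q_{i-1},1,\dots,1)$. For every continuation $\mathbf q$ of $q_1,\dots,q_{i-1}$, privacy gives

$$\mathbb P_{\mathbf q}(\mathcal F_{i,q_i})\le\mathbb P_{\mathbf q'}(\mathcal F_{i,q_i})+\frac1{4n}.$$

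Average over a uniform continuation. The distribution $\mathbb P_{\mathbf q'}$ does not depend on $q_i$, so (9) and (11) bound the average by

$$\frac1{8n}+\frac1{8n}+\frac sK+\frac1{4n}=\frac3{4n}.$$

Step 3 never fails under $\mathbb P_{\mathbf q}$. Summing over the stages, we conclude that for some $\mathbf q$ the test passes with probability at least $1/4$ under $\mathbb P_{\mathbf q}$.

By (7) and (8), we have $1/4\le2^C\theta^n$. Substituting the value of $\theta$ gives

$$C\Big(1+\frac ns\Big)\ge nF-n\log K-\frac ns\log(16n)-2\ge n\big(F-\log(256n^2s)\big),$$

which is (6). ∎
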